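\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{The missing factor in self-normalized deviation inequalities: martingales versus independent variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $1<\beta<2$ and $q=\beta/(\beta-1)$. We show that the largest tail probability of a conditionally symmetric martingale whose differences have $\ell^\beta$ norm at most one is of exact order
$$x^{-q\gamma}e^{-cx^q},$$
where $c$ and $\gamma\in(0,1/2)$ are explicit. For independent symmetric variables normalized by their $\ell^\beta$ norm, the order is $x^{-q/2}e^{-cx^q}$, and we find the best asymptotic constant. Thus dependence gains a power of $x$, which it does not when $\beta=2$. We also settle exponential integrability at the critical constant. The mean of $e^{c|x|^q}$ is uniformly bounded in the independent case. For martingales, the mean of $e^{c|x|^q}(1+|x|)^{-r}$ is uniformly bounded if and only if $r>q\gamma$.
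\end{abstract}

\begin{keyword}
Self-normalized deviations; conditionally symmetric martingales; missing factor; exponential integrability
\MSC Primary 60E15; 60G42; 60F10
\end{keyword}

\end{frontmatter}

\section{Introduction}

For independent symmetric random variables $(\xi_i)_{i=1,\dots,n}$ and $\beta>1$, write
$$S_k=\sum_{i=1}^k\xi_i,\qquad V_n(\beta)=\Big(\sum_{i=1}^n|\xi_i|^\beta\Big)^{1/\beta},\qquad q=\frac{\beta}{\beta-1}.$$
With the convention $0/0=0$, put
$$Q_\beta(x)=\sup\PP\Big(\max_{1\le k\le n}\frac{S_k}{V_n(\beta)}\ge x\Big),$$
where the supremum is over all $n$ and all such sequences. Fan, Grama and Liu \cite[Theorem 3.1]{FGL} proved that for $\beta\in(1,2]$ and $x>0$,
\begin{equation}\label{fgl}
Q_\beta(x)\le\exp\big\{-q^{-1}(2/\beta)^{q-1}x^q\big\}.
\end{equation}
Exponential bounds with the power $x^q$ for sums with deterministic weights go back to Rodin and Semyonov \cite{RS} and Antonov \cite{A}. Rio \cite{R} improved Antonov's bounds for bounded martingale differences. For logarithmic asymptotics under regularity assumptions on the laws of the $\xi_i$, see Shao \cite{S} and Jing, Liang and Zhou \cite{JLZ}.

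Fan \cite{F} proposed a bound depending on $n$, namely the Bernstein bound for $n$ variables of equal modulus. It is correct for $\beta\ge2$, where $z\mapsto\log\cosh(z^{1/\beta})$ is concave, but not for $\beta<2$. Indeed, at $x=1/2$ it is at most $\exp\{-n^{2/\beta-1}/8\}$, whereas the probability is at least $1/2$ if $|\xi_1|=1$ and the other $\xi_i$ are small enough. We do not use that bound.

The arguments of \cite{F,FGL} pass to the variables $\eta_i=\xi_i/V_n(\beta)$ and retain two of their properties: for a suitable filtration $(\mathcal F_i)$,
\begin{equation}\label{class}
\eta_i\ \text{is conditionally symmetric given }\mathcal F_{i-1},\qquad\sum_{i=1}^n|\eta_i|^\beta\le1\quad\text{a.s.}
\end{equation}
Let $\mathcal M_\beta$ be the class of all finite adapted sequences satisfying (\ref{class}), and put
$$M_\beta(x)=\sup_{\mathcal M_\beta}\PP\Big(\max_{1\le k\le n}\sum_{i=1}^k\eta_i\ge x\Big).$$
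Then $Q_\beta\le M_\beta$. How much is lost by forgetting independence in this way?

For $\beta=2$, only a constant factor is lost. The factor $1/x$ missing from the bound $e^{-x^2/2}$ was supplied by Pinelis \cite{P94}; see also Talagrand \cite{T}, and \cite{BD,P12} for the best constants for $S_n/V_n(2)$. The inductive proof of Bobkov, G\"otze and Houdr\'e \cite{BGH} conditions only on the first step, so it applies to $\mathcal M_2$ as well. Together with the central limit theorem, it gives
\begin{equation}\label{two}
Q_2(x)\asymp M_2(x)\asymp x^{-1}e^{-x^2/2},\qquad x\ge1.
\end{equation}
Here $\asymp$ means that the ratio of the two sides lies between two positive constants.

For $\beta<2$, the earlier bounds known to us are purely exponential. We determine the missing factors for both $M_\beta$ and $Q_\beta$, and they turn out to be different powers of $x$. We also show that the two classes behave differently at the critical constant for exponential integrability. Section \ref{main} states and discusses these results, and Section \ref{proofs} proves them.

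\section{Main results}\label{main}

From now on $\beta\in(1,2)$. Let $t=t(\beta)$ be the unique positive solution of
\begin{equation}\label{deft}
t\tanh t=\beta\log\cosh t,
\end{equation}
and set
\begin{equation}\label{const}
u=\tanh t,\qquad c=\frac{t}{q\,u^{q-1}},\qquad\gamma=\frac{t}{(\beta-1)\sinh2t}.
\end{equation}
We shall see that $0<\gamma<1/2$. Call $\beta$ \emph{non-lattice} if $(\log\cosh t)/t$ is irrational. This ratio is strictly increasing in $t$, and $t$ determines $\beta$. Hence all but countably many $\beta$ are non-lattice.

Our main result gives the exact order of the martingale tail.

\begin{theorem}\label{th1}
For $x\ge1$,
\begin{equation}\label{mart}
M_\beta(x)\asymp x^{-q\gamma}e^{-cx^q},
\end{equation}
with constants depending only on $\beta$. If $\beta$ is non-lattice, then $x^{q\gamma}e^{cx^q}M_\beta(x)$ has a positive finite limit as $x\to\infty$.

The upper bound in (\ref{mart}) also holds for all supermartingale differences with $|\eta_i|\le a_i$, where $a_i$ is $\mathcal F_{i-1}$-measurable and $\sum_ia_i^\beta\le1$ a.s.
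\end{theorem}

The exponential term $e^{-cx^q}$ is what Bernstein's method gives, as in \cite{A,R}; the new part is the power of $x$. The lower bound comes from a simple rule. While the remaining distance $y$ to the level is large compared with $b^{1/\beta}$, where $b$ is the unused part of the budget $\sum|\eta_i|^\beta\le1$, take the step $\pm(ub/y)^{q-1}$. We do not identify the limit in Theorem \ref{th1}, and we do not know whether it exists for the exceptional $\beta$. For independent variables both questions can be answered.

\begin{theorem}\label{th2}
Let $K=\sqrt{2/\pi}\;u^{q/2-1}\cosh t$. Then
$$Ke^{-2t}\le\liminf_{x\to\infty}x^{q/2}e^{cx^q}Q_\beta(x)\le\limsup_{x\to\infty}x^{q/2}e^{cx^q}Q_\beta(x)=K.$$
The limit exists if and only if $\beta$ is non-lattice.
\end{theorem}

The two theorems answer the question of the introduction.

\begin{corollary}\label{co1}
For $x\ge1$ we have $M_\beta(x)/Q_\beta(x)\asymp x^{q(1/2-\gamma)}$. In particular, this ratio tends to infinity with $x$.
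\end{corollary}

So no argument based only on (\ref{class}) can give the right order for independent variables. As $\beta\uparrow2$ we have $t\to0$, $c\to1/2$ and $\gamma\to1/2$, in agreement with (\ref{two}). For $\beta=3/2$ we have $q=3$, $t\approx1.812$ and $c\approx0.672$, while the constant in (\ref{fgl}) is $16/27\approx0.593$. The missing factor is then $x^{-3/2}$ for independent variables and about $x^{-0.58}$ for martingales.

Next we consider the exponential moment at the constant $c$ itself.

\begin{theorem}\label{th3}
(i) There is a constant $C_\beta<\infty$ such that, for all $n$ and all independent symmetric $(\xi_i)_{i=1,\dots,n}$,
\begin{equation}\label{moser}
\EE\exp\Big\{c\max_{1\le k\le n}\Big|\frac{S_k}{V_n(\beta)}\Big|^q\Big\}\le C_\beta.
\end{equation}
The constant $c$ cannot be increased.

(ii) For $r\in\mathbf R$ and $X=\big|\sum_{i=1}^n\eta_i\big|$,
$$\sup_{\mathcal M_\beta}\EE\,\frac{e^{cX^q}}{(1+X)^r}<\infty\quad\Longleftrightarrow\quad r>q\gamma.$$
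\end{theorem}

Inequality (\ref{moser}) holds at the endpoint, like Moser's inequality \cite{M}. It has no analogue for $\beta=2$, since $e^{Z^2/2}$ is not integrable for a standard normal $Z$. Neither part follows by integrating the tail bounds. That would require a correction $(1+X)^{-r}$ with $r>q/2$ in (i), and with $r>q(1-\gamma)$ in (ii).

Finally, suppose that symmetry about zero is tested by rejecting when $\max_kS_k/V_n(\beta)$ is large. Inverting the tail estimates gives the critical values that are valid for every sample size.

\begin{corollary}
Let $x_\alpha=\inf\{x:Q_\beta(x)\le\alpha\}$. As $\alpha\to0$,
$$c\,x_\alpha^q=\log\frac1\alpha-\frac12\log\log\frac1\alpha+O(1).$$
With $M_\beta$ in place of $Q_\beta$, the coefficient $1/2$ is replaced by $\gamma$.
\end{corollary}

\section{Proofs of Theorems}\label{proofs}

For martingales we follow Burkholder's method \cite{B} of constructing super- and subsolutions of a one-step inequality. For independent variables we combine a change of measure, as in \cite{T,P12}, with the antichain argument of Erd\H{o}s \cite{Er}. Unless stated otherwise, $C$, $\delta$ and the constants in $O(\cdot)$ are positive, depend only on $\beta$, and may change from line to line. The letters $\eps,\eps_1,\eps_2,\dots$ denote signs, which are independent and symmetric under $\PP$.

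Put $L(s)=\log\cosh s$ and $h(s)=s\tanh s-\beta L(s)$. Then
$$h'(s)=\Big(\frac{2s}{\sinh2s}-(\beta-1)\Big)\tanh s,\qquad\Big(\frac{L(s)}{s^\beta}\Big)'=\frac{h(s)}{s^{\beta+1}}.$$
So $h$ first increases from $0$ and then decreases to $-\infty$. It has one positive zero $t$, and $h'(t)<0$, which says that $\gamma<1/2$. Write
$$\ell=L(t)=tu/\beta,\qquad\kappa=\ell/t^\beta.$$
The function $L(s)/s^\beta$ tends to $0$ at $0$ and at $\infty$, and has a unique, nondegenerate maximum $\kappa$ at $t$. Therefore
\begin{equation}\label{D}
D(s):=\kappa s^\beta-L(s)\ge\delta s^\beta\min\{1,\log^2(s/t)\},\qquad D(t)=0.
\end{equation}

For $y\in\mathbf R$ and $b\ge0$, define
\begin{equation}\label{F}
F(y,b)=\sup_{\lambda\ge0}\,(\lambda y-\kappa\lambda^\beta b)\in[0,\infty].
\end{equation}
This function is subadditive, and $F(y,b)=c\,y_+^qb^{1-q}$ for $b>0$. If $y,b>0$ and $f=F(y,b)$, the maximizer $\lambda$ satisfies
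\begin{equation}\label{lam}
\lambda y=qf,\qquad\kappa\lambda^\beta b=(q-1)f.
\end{equation}
Let $\sigma=\pm1$, $a\ge0$ and $s=\lambda a$. By (\ref{lam}), the move from $(y,b)$ to $(y+\sigma\eps a,\,b+\sigma a^\beta)$ changes $f$ into
$$T_\sigma(f,s,\eps)=f\Big(1+\frac{\sigma\eps s}{qf}\Big)_+^q\Big(1+\frac{\sigma\kappa s^\beta}{(q-1)f}\Big)^{1-q},$$
provided that $b+\sigma a^\beta>0$. We use $\sigma=-1$ for tails and $\sigma=+1$ for moments. Keeping the old $\lambda$ in (\ref{F}) gives
\begin{equation}\label{lin}
F(y-\eta,b-a^\beta)\ge f-\lambda\eta+\kappa s^\beta\qquad\text{whenever }a^\beta\le b.
\end{equation}

Define $s_0$ by $\kappa s_0^\beta=2s_0$; since $\ell<t$, we have $s_0>t$. Put
$$G_\sigma(f)=f^{-\gamma}\exp\{\sigma(f+f^{-1/2})\},\qquad H_\sigma(f)=f^{-\gamma}\exp\{\sigma(f-f^{-1/2})\}.$$
The next lemma is where the exponent $\gamma$ arises.

\begin{lemma}\label{le1}
For $\sigma=\pm1$ and all sufficiently large $f$:
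\begin{itemize}
\item[(a)] $\EE\,G_\sigma(T_\sigma(f,s,\eps))\le G_\sigma(f)$ for all $s\in[0,s_0]$;
\item[(b)] $\EE\,H_\sigma(T_\sigma(f,t,\eps))\ge H_\sigma(f)$;
\item[(c)] $T_+(f,s,\pm1)\le f$ for all $s\ge s_0$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof.} Let $0\le s\le s_0$ and $d=\eps s-\kappa s^\beta$. Using $1-1/q=1/\beta$ and $1+1/(q-1)=\beta$, Taylor's formula gives, uniformly in $s$,
\begin{equation}\label{taylor}
T_\sigma(f,s,\eps)=f+\sigma d+\frac{(\eps s-\beta\kappa s^\beta)^2}{2\beta f}+O\Big(\frac{s^2}{f^2}\Big).
\end{equation}
Let $(\Psi,\theta)$ be either $(G_\sigma,1)$ or $(H_\sigma,-1)$. Then
$$(\log\Psi)'=\sigma-\frac\gamma f-\frac{\sigma\theta}{2f^{3/2}},\qquad(\log\Psi)''=O(f^{-2}).$$
Hence $\log\Psi(T_\sigma)-\log\Psi(f)=d+R$, where
$$R=\frac\sigma f\Big(\frac{(\eps s-\beta\kappa s^\beta)^2}{2\beta}-\gamma d\Big)-\frac{\theta d}{2f^{3/2}}+O\Big(\frac{s^2}{f^2}\Big)=O\Big(\frac sf\Big).$$
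Let $\EE_s$ be the expectation under which $\eps$ has mean $\tanh s$. We have $\EE e^{d+R}=e^{-D(s)}\EE_se^R$ and $\log\EE_se^R=\EE_sR+O(s^2/f^2)$. Therefore
\begin{equation}\label{key}
\log\frac{\EE\Psi(T_\sigma)}{\Psi(f)}=-D(s)+\frac{\sigma A(s)}f-\frac{\theta\mu(s)}{2f^{3/2}}+O\Big(\frac{s^2}{f^2}\Big),
\end{equation}
where
$$\mu(s)=s\tanh s-\kappa s^\beta,\qquad A(s)=\frac{\EE_s(\eps s-\beta\kappa s^\beta)^2}{2\beta}-\gamma\mu(s).$$
Since $\beta\kappa t^\beta=tu$ and $\sinh2t=2u/(1-u^2)$,
$$\mu(t)=\frac{tu}q>0,\qquad A(t)=\frac{t^2(1-u^2)}{2\beta}-\frac{\gamma tu}q=0.$$
Taking $s=t$ and $\theta=-1$ in (\ref{key}) proves (b).

Now let $\theta=1$. On a fixed small neighborhood of $t$, the right side of (\ref{key}) is at most
$$-\delta(s-t)^2+\frac{C|s-t|}f-\frac{\mu(t)}{4f^{3/2}}+\frac C{f^2}\le-\frac{\mu(t)}{4f^{3/2}}+O(f^{-2}).$$
On the rest of $[0,s_0]$ we have $D(s)\ge\delta s^\beta$, and the other terms are $O(s^\beta/f)$. This proves (a).

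Finally, $T_+(f,s,-1)\le T_+(f,s,1)$. The derivative $\partial_sT_+(f,s,1)$ has the sign of $1-\beta\kappa s^{\beta-1}$, which is negative for $s\ge s_0$. Since $T_+(f,s_0,1)=f-s_0+O(1/f)$, part (c) follows. \hfill\qed

\medskip
Fix $f_*\ge8s_0$ so large that, for $f\ge f_*$, Lemma \ref{le1} holds and
\begin{equation}\label{steps}
|T_\sigma(f,s,\eps)-f|\le4s_0\quad(0\le s\le s_0),\qquad T_+(f,t,\eps)\le f+\eps t-\ell/2.
\end{equation}
We also require that on $[f_*/2,\infty)$ the derivatives of $G_+,H_+$ be positive, those of $G_-,H_-$ be negative, and $G_-''(f)+G_-'(f)/(\beta f)\ge0$.

For a sequence in $\mathcal M_\beta$, put $a_i=|\eta_i|$ and enlarge $\mathcal F_{i-1}$ to $\sigma(\mathcal F_{i-1},a_i)$. Then $a_i$ is predictable, and $\eta_i$ is conditionally equal to $\pm a_i$ with equal probabilities. We always use this filtration.

\medskip
\noindent\emph{Proof of Theorem \ref{th1}.} The function $M_\beta$ is nonincreasing. It is also positive, as $n\ge x^q$ steps $\pm n^{-1/\beta}$ show. So it suffices to consider $cx^q\ge f_*$.

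\emph{Upper bound.} Put
$$y_k=x-\sum_{i\le k}\eta_i,\qquad b_k=1-\sum_{i\le k}a_i^\beta,\qquad f_k=F(y_k,b_k).$$
Let $\tau$ be the first $k$ with $f_k<f_*$, and set $G_-(\infty)=0$. If the level $x$ is reached, then $\tau\le n$. If some $f_k$ is infinite, then $b_k=0$ and the process no longer moves.

Suppose that $f_*\le f_{k-1}<\infty$. Let $s=\lambda a_k$, where $\lambda$ is the maximizer at $(y_{k-1},b_{k-1})$. If $s>s_0$, then $f_k\ge f_{k-1}$ by (\ref{lin}). If $s\le s_0$, then $f_k\ge f_*/2$ and Lemma \ref{le1}(a) applies. Thus $G_-(f_{k\wedge\tau})$ is a nonnegative supermartingale, and
$$\PP(\tau\le n)\le\frac{G_-(cx^q)}{G_-(f_*)}\le Cx^{-q\gamma}e^{-cx^q}.$$

For supermartingale differences with $|\eta_k|\le a_k$, the case $s>s_0$ is unchanged. When $s\le s_0$, the function $y\mapsto G_-(F(y,b_k))$ is decreasing and convex on $[y_{k-1}-a_k,y_{k-1}+a_k]$, because its second derivative is
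$$(\partial_yF)^2\Big(G_-''(F)+\frac{G_-'(F)}{\beta F}\Big).$$
Its conditional mean at $y_k$ is therefore at most the average of its two endpoint values, and Lemma \ref{le1}(a) applies again.

\emph{Lower bound.} Put $U(f)=M_\beta((f/c)^{1/q})$ and $\phi=U/H_-$. By scaling, $U(F(y,b))$ is the supremum of the probability of rising by $y$ with budget $b$. Making one step with $s=t$ and then continuing almost optimally, we obtain
\begin{equation}\label{dp}
U(f)\ge\EE\,U(T_-(f,t,\eps)),\qquad f\ge f_*.
\end{equation}
Let $f\ge g\ge f_*$. Run the chain $f_0=f$, $f_k=T_-(f_{k-1},t,\eps_k)$ up to the first time $\tau$ at which $f_k<g$. By (\ref{lin}), $f_\tau\in[g-t,g)$ on $\{\tau<\infty\}$. On $\{\tau=\infty\}$ we have
$$f_k\ge f-t\sum_{i\le k}\eps_i+k\ell\to\infty\quad\text{a.s.}$$
By Lemma \ref{le1}(b), $H_-(f_{k\wedge\tau})$ is a bounded submartingale. By (\ref{dp}), $U(f_{k\wedge\tau})$ is a nonnegative supermartingale. Hence
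$$H_-(f)\le\EE[H_-(f_\tau);\tau<\infty],\qquad U(f)\ge\EE[U(f_\tau);\tau<\infty],$$
and consequently
\begin{equation}\label{minp}
\phi(f)\ge\inf_{[g-t,g]}\phi\qquad\text{for }f\ge g\ge f_*.
\end{equation}
The choice $g=f_*$ gives the lower bound in (\ref{mart}).

\emph{Existence of the limit.} Let $\ell/t$ be irrational, and put $\phi_\infty=\liminf_{f\to\infty}\phi(f)$. Suppose that for some $\rho>0$ there are arbitrarily large $g$ with $\phi(g)>\phi_\infty+2\rho$. The function $U$ is nonincreasing and $(\log H_-)'$ is bounded. So there is $\omega>0$, independent of $g$, such that $\phi>\phi_\infty+\rho$ on $[g-\omega,g]$.

The numbers $\ell+t$ and $\ell-t$ have opposite signs and an irrational ratio, so the additive semigroup they generate is dense in $\mathbf R$. By compactness there is $m$, independent of $g$, such that every point of $[g-t,g]$ can be moved into $(g-2\omega/3,g-\omega/3)$ by at most $m$ steps $\ell-\eps t$. By (\ref{taylor}), for large $g$ the same signs lead the chain $(f_k)$, now without stopping, into $[g-\omega,g]$.

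Inequality (\ref{dp}) can be written as
$$\phi(f)\ge\sum_{\eps=\pm1}p_\eps\,\phi(T_-(f,t,\eps)),\qquad p_\eps=\frac{H_-(T_-(f,t,\eps))}{2H_-(f)}.$$
Here $p_1+p_{-1}\ge1$ by Lemma \ref{le1}(b), and $p_\eps\ge p$ for a constant $p\in(0,1)$ by (\ref{steps}). Let $\phi_g=\inf_{[g/2,\infty)}\phi\le\phi_\infty$. For either sign, and all $f\ge g/2+4s_0$,
$$\phi(f)-\phi_g\ge p\,\big(\phi(T_-(f,t,\eps))-\phi_g\big).$$
Iterating along the chosen signs gives $\inf_{[g-t,g]}\phi\ge\phi_g+p^m\rho$ for large $g$. Since $\phi_g\to\phi_\infty$, this infimum exceeds $\phi_\infty$ for some $g$, which contradicts (\ref{minp}). Thus $\phi$ converges. \hfill\qed

\medskip
For independent variables we need a form of the Littlewood--Offord inequality. A similar use of chains for product measures appears in \cite{YY}. For a function $h\ge0$ and $0\le\omega\le t/2$, write
$$\|h\|_\omega=\sup\Big\{\sum_{k\in\mathbf Z}h(y_k):\ |y_{k+1}-y_k-2t|\le2\omega\ \text{for all }k\Big\}.$$

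\begin{lemma}\label{le2}
Let $(\eps_i)_{i\in J}$ be finitely many independent nondegenerate signs, not necessarily symmetric. Let $N$ be the number of plus signs, and let $v$ be its variance. Then
$$\max_k\PP(N=k)\le\Theta(v):=\frac1{2\pi}\int_{-\pi}^\pi e^{-v(1-\cos\theta)}d\theta,$$
and $\Theta(v)\sim(2\pi v)^{-1/2}$ as $v\to\infty$. If $|s_i-t|\le\omega\le t/2$ for all $i\in J$, then for every $y$,
$$\EE\,h\Big(y+\sum_{i\in J}s_i\eps_i\Big)\le\Theta(v)\,\|h\|_\omega.$$
\end{lemma}

\noindent\emph{Proof.} The first claim follows from Fourier inversion and the inequality $|1-p+pe^{i\theta}|\le e^{-p(1-p)(1-\cos\theta)}$. The asymptotics of $\Theta$ follow from Laplace's method.

By Efron's theorem \cite{E}, for independent Bernoulli variables the conditional mean of a coordinatewise nondecreasing function, given that their sum is $k$, is nondecreasing in $k$. By Strassen's theorem \cite{St}, stochastically ordered laws on a finite partially ordered set have a monotone coupling. So there is a random chain $\eps^{(0)}\le\dots\le\eps^{(|J|)}$ in which $\eps^{(k)}$ has the law of $(\eps_i)$ given $N=k$. Consecutive vectors differ in one coordinate. Hence $y_k=y+\sum_is_i\eps^{(k)}_i$ satisfies $|y_{k+1}-y_k-2t|\le2\omega$, and the mean in question equals $\EE\sum_k\PP(N=k)h(y_k)$. \hfill\qed

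\medskip
\noindent\emph{Proof of Theorem \ref{th2}.} After conditioning on the $|\xi_i|$, we may assume that $\xi_i=a_i\eps_i$ with deterministic $a_i>0$ and $\sum a_i^\beta=1$. Put
$$f=cx^q,\qquad\lambda=qf/x,\qquad s_i=\lambda a_i,\qquad\Delta=\sum_iD(s_i),\qquad Y=\sum_is_i\eps_i-qf.$$
By (\ref{lam}), $\sum_i\kappa s_i^\beta=(q-1)f=n_0\ell$, where $n_0=(x/u)^q$.

\emph{Upper bound.} Let $\psi(y)=\max\{-1,\min\{1,y/u\}\}$ and $\varphi(y)=e^{-y}(1+\psi(y))$. Given the path up to its first passage over $x$, the variable $Y$ is a nonnegative number plus a symmetric variable. As $\psi$ is odd and nondecreasing, the conditional mean of $\psi(Y)$ is nonnegative. Therefore
\begin{equation}\label{tilt}
\PP\big(\max_kS_k\ge x\big)\le\EE[1+\psi(Y)]=e^{-f-\Delta}\,\widetilde\EE\varphi(Y),
\end{equation}
where under $\widetilde\PP$ the signs are independent with means $\tanh s_i$.

The function $\varphi$ is Lipschitz, and $\varphi+|\varphi'|\le Ce^{-|y|}$ almost everywhere. Since $u<t$, its periodization is
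$$\Pi(y):=\sum_{j\in\mathbf Z}\varphi(y+2tj)=e^{-y}\big(\psi(y)+1/u\big),\qquad|y|\le t.$$
This is at most $e^{-y}(1+y)/u$ on $[-u,t]$, and at most $1/\sinh t<1/u$ on $[-t,-u]$. So $\Pi\le1/u$, with equality only on $2t\mathbf Z$. By uniform continuity and the exponential decay of $\varphi$, it follows that $\|\varphi\|_\omega\to1/u$ as $\omega\to0$.

Suppose that $\Delta\le\log f$. Fix $\omega\in(0,t/2]$ and let $J=\{i:|s_i-t|\le\omega\}$. By (\ref{D}), $\sum_{i\notin J}s_i^\beta\le C_\omega\log f$. Hence, as $x\to\infty$,
$$|J|=(1+O(\omega)+o(1))\,n_0,\qquad v=\sum_{i\in J}\frac1{4\cosh^2s_i}=\frac{(1+O(\omega)+o(1))\,n_0}{4\cosh^2t}.$$
Apply Lemma \ref{le2} under $\widetilde\PP$, conditionally on the signs outside $J$. Letting $x\to\infty$ and then $\omega\to0$, we get $\widetilde\EE\varphi(Y)\le(K+o(1))x^{-q/2}$. If instead $\Delta>\log f$, we use the boundedness of $\varphi$ and $e^{-\Delta}\le f^{-2/3}e^{-\Delta/3}$. In both cases,
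\begin{equation}\label{stab}
\PP\big(\max_kS_k\ge x\big)\le(K+o(1))\,x^{-q/2}e^{-f-\Delta/3},
\end{equation}
uniformly in $n$ and in the weights. Thus the upper limit is at most $K$.

\emph{Lower bound.} Take $n=n_0+O(1)$ equal weights, and let $W_j=\eps_1+\dots+\eps_j$. Let $k$ be the least integer with $k\ge xn^{1/\beta}$ and $k\equiv n\pmod2$, and put $z=k-xn^{1/\beta}\in[0,2)$. Since
$$xn^{1/\beta}=un_0+\frac u\beta(n-n_0)+o(1),$$
we have $k=un+O(1)$ and $n\ell-tk=-f-tz+o(1)$. Tilt the signs to have mean $u$. The local limit theorem for the binomial law then gives, for each fixed $j\ge0$,
$$\PP(W_n=k+2j)\sim e^{-f-tz-2tj}\,\frac{2\cosh t}{\sqrt{2\pi n_0}}.$$
By reflection, $\PP(\max_{j\le n}W_j\ge k)=\PP(W_n=k)+2\PP(W_n>k)$. As $1+2\sum_{j\ge1}e^{-2tj}=1/u$, we obtain
$$Q_\beta(x)\ge(Ke^{-tz}+o(1))\,x^{-q/2}e^{-f}.$$
Hence the lower limit is at least $Ke^{-2t}$. If we first choose $n$ and $k=un+O(1)$ of the same parity, and then set $x=kn^{-1/\beta}$, we have $n=n_0+O(1)$ and $z=0$. So the upper limit equals $K$.

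For general $x$, increasing $n$ by $j$ changes $z$ by $j(1-u/\beta)+o(1)$ modulo $2$. If $u/\beta=\ell/t$ is irrational, then for each $\omega>0$ some $j$, bounded in terms of $\omega$, gives $z<\omega$. In this case the limit is $K$.

\emph{The lattice case.} If $\ell/t$ is rational, the group $\Gamma=t\mathbf Z+\ell\mathbf Z$ is discrete. Let $x\to\infty$ along a sequence on which $f$ stays a fixed positive distance from $\Gamma$. Suppose that some weights give probability $(K+o(1))x^{-q/2}e^{-f}$. Then $\Delta\to0$ by (\ref{stab}). With $J=\{i:|s_i-t|\le t/2\}$ and $m=|J|$, inequality (\ref{D}) gives
$$\sum_{i\in J}(s_i-t)^2+\sum_{i\notin J}s_i^\beta\to0.$$
Since $\beta\kappa t^{\beta-1}=u$, it follows that $(q-1)f=m\ell+u\sum_J(s_i-t)+o(1)$ and $m\sim n_0$. Thus $Y=Y_0+Z$, where
$$Y_0=t\sum_{i\in J}\eps_i-m\ell-f,\qquad Z=\sum_{i\in J}(s_i-t)(\eps_i-u)+\sum_{i\notin J}s_i\eps_i+o(1),$$
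and the $o(1)$ term is deterministic.

Split $J$ into halves $J_1,J_2$. Let $Z_2$ be the part of $Z$ indexed by $J_2$, and let $Z_1=Z-Z_2$. The means and variances of $Z_1$ and $Z_2$ under $\widetilde\PP$ tend to zero. The bound on $\varphi'$ gives $\big\||\varphi-\varphi(\cdot-z)|\big\|_{t/2}\le C|z|$ for all $z$. Apply Lemma \ref{le2} to the signs in $J_2$ to remove $Z_1$, and then to the signs in $J_1$ to remove $Z_2$. This yields
$$|\widetilde\EE\varphi(Y)-\widetilde\EE\varphi(Y_0)|\le Cm^{-1/2}\,\widetilde\EE(|Z_1|+|Z_2|)=o(x^{-q/2}).$$
The variable $Y_0$ takes values in a coset $y_0+2t\mathbf Z$, at a distance from $2t\mathbf Z$ that is bounded below. By the first part of Lemma \ref{le2},
$$\widetilde\EE\varphi(Y_0)\le(uK+o(1))\,x^{-q/2}\,\Pi(y_0),$$
and $\Pi(y_0)$ stays bounded away from $1/u$. In view of (\ref{tilt}), this contradicts the choice of the weights. So the lower limit is less than $K$. \hfill\qed

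\medskip
\noindent\emph{Proof of Theorem \ref{th3}(i).} The idea is that fixed weights can be nearly extremal only in a narrow range of levels. Keep the notation of the preceding proof, and regard $\Delta$ as a function of $\lambda$. The continuous function $\Delta(\lambda)/\lambda^\beta$ is less than $\kappa$ and tends to $\kappa$ at $0$ and at $\infty$. So it attains its minimum at some $\lambda_0$. By (\ref{D}) and the inequality
$$\min\{1,(A-B)^2\}\le2\min\{1,A^2\}+2\min\{1,B^2\},$$
we have
$$\frac{2\Delta(\lambda)}{\lambda^\beta}\ge\frac{\Delta(\lambda)}{\lambda^\beta}+\frac{\Delta(\lambda_0)}{\lambda_0^\beta}\ge\delta\min\{1,\log^2(\lambda/\lambda_0)\}.$$
Since $\kappa\lambda^\beta=(q-1)f$, this gives $\Delta\ge\delta f\min\{1,\log^2(f/g)\}$ for some $g>0$ depending on the weights. By (\ref{stab}) and symmetry,
\begin{align*}
\EE\exp\{c\max_k|S_k|^q\}&=1+\int_0^\infty e^f\,\PP\big(c\max_k|S_k|^q>f\big)\,df\\
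&\le C+C\int_1^\infty f^{-1/2}\exp\big\{-\delta f\min\{1,\log^2(f/g)\}\big\}\,df.
\end{align*}
The range $|\log(f/g)|\ge1$ contributes at most $C$. After the substitution $f=ge^w$, the remaining range contributes at most $C\sqrt g\int_{\mathbf R}e^{-\delta gw^2}dw\le C$. This proves (\ref{moser}). The lower bound in Theorem \ref{th2} shows that $c$ cannot be increased. \hfill\qed

\medskip
\noindent\emph{Proof of Theorem \ref{th3}(ii). Sufficiency.} As in the self-normalized bounds of de la Pe\~na, Klass and Lai \cite{PKL}, we add a constant to the normalization. Extend $G_+$ from $[f_*/2,\infty)$ to a positive increasing $C^2$ function $G$ on $[0,\infty)$. Then $G(f)\asymp(1+f)^{-\gamma}e^f$. For $N\ge1$, put
$$y_k=\sum_{i\le k}\eta_i,\qquad b_k=\frac1N+\sum_{i\le k}a_i^\beta,\qquad f_k=F(y_k,b_k).$$
We claim that
\begin{equation}\label{drift}
\EE[G(f_k)\mid\mathcal F_{k-1}]-G(f_{k-1})\le C\min\Big\{1,\frac{a_k^\beta}{b_{k-1}}\Big\}\le C\log\frac{b_k}{b_{k-1}}.
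\end{equation}
If $f_{k-1}\ge f_*$, the left side is nonpositive by Lemma \ref{le1}(a) and (c). Otherwise put $z=y_{k-1}b_{k-1}^{-1/\beta}$ and $w=a_kb_{k-1}^{-1/\beta}$. Then $f_{k-1}=cz_+^q$, and $f_k\le c(z\pm w)_+^q$ according to the sign of $\eta_k$. As $q>2$, the function $z\mapsto G(cz_+^q)$ has a bounded second derivative on each half-line $(-\infty,z_0]$. So for $w\le1$ the left side of (\ref{drift}) is at most $Cw^2\le Cw^\beta$. For $w>1$, subadditivity gives $f_k\le f_{k-1}+F(\eta_k,a_k^\beta)\le f_*+c$. This proves the claim.

Summing (\ref{drift}) gives $\EE G(f_n)\le C\log(2N)$. Let $\zeta=c(y_n)_+^q$. On $\{\zeta\le N\}$,
$$f_n\ge\zeta(1+1/N)^{1-q}\ge\zeta-(q-1).$$
Hence $\EE[(1+\zeta)^{-\gamma}e^\zeta;\,\zeta\le N]\le C\log(2N)$. Taking $N=2^j$ and summing over dyadic ranges, we get for $r>q\gamma$
$$\EE\big[(1+\zeta)^{-r/q}e^\zeta\big]\le C_r\sum_{j\ge0}(j+1)2^{-j(r/q-\gamma)}<\infty.$$
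The same bound holds for the sequence $(-\eta_i)$, and sufficiency follows.

\emph{Necessity.} It is enough to treat $r=q\gamma$. Put $\Lambda(y)=e^{c|y|^q}(1+|y|)^{-q\gamma}$. We construct martingales that make many attempts at increasing scales, each of which adds a fixed amount to $\EE\Lambda$. The state is $(y,b)$, where $y$ is the current sum and $b$ is the budget already used. Write $f=F(y,b)$.

A \emph{run} starts from a state with $f\ge f_*$ and $b\le1$. It repeats the step $\pm t/\lambda$, with $\lambda$ given by (\ref{lam}) at the current state. It \emph{fails} as soon as $f<f_*$. It \emph{succeeds}, and stops, if $f\ge f_*$ and the next step would make $b>1$. Each step multiplies $b$ by $1+\ell/((q-1)f)$ and changes $f$ by at most $4s_0$. Since the harmonic series diverges, the length of a run is bounded in terms of its starting state.

At a success, $cy^q=fb^{q-1}\in[f-\ell,f]$, so $\Lambda(y)\ge\delta H_+(f)$. At a failure, $H_+(f)\le H_+(f_*)$. By Lemma \ref{le1}(b) and optional stopping, a run whose initial value satisfies $H_+(f)\ge H_+(f_*)+1$ has
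\begin{equation}\label{run}
\EE[\Lambda(y_{\rm end});\ \text{success}]\ge\delta.
\end{equation}

Fix $m$ so large that $g_1=c(m-1)^q(m+1)^{1-q}$ satisfies $g_1\ge f_*$ and $H_+(g_1)\ge H_+(f_*)+1$. Put $g_2=c(m+1)^qm^{1-q}$. Let $w>0$ satisfy $(m+1)w\le1$. An \emph{attempt at scale} $w$ may start from any state with $|y|\le w$ and $b\le w^\beta$. It first makes $m$ steps $\pm w$. If they are all positive, then $g_1\le f\le g_2$ and a run is started. Otherwise the attempt fails. By (\ref{run}), an attempt satisfies
$$\EE[\Lambda(y_{\rm end});\ \text{success}]\ge2^{-m}\delta.$$

Now fix an integer $I\ge1$. By the law of large numbers, there is $k$ such that
$$\PP\Big(g_2+t\sum_{i\le k}\eps_i-k\ell/2<f_*\Big)\ge1-\frac1{2I}.$$
By (\ref{steps}), on this event a run started with $f\le g_2$ ends within $k$ steps. Each step of a run multiplies $y$ and $b$ by at most $2$. Put $B=2^{k+1}(m+1)$. If $Bw\le1$, an attempt at scale $w$ cannot succeed within $k$ steps of its run. So with probability at least $1-1/(2I)$ it fails and ends in a state with $|y|\le Bw$ and $b\le(Bw)^\beta$.

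Starting from $(0,0)$, make attempts at the scales $w_j=B^{j-I-1}$, $j=1,\dots,I$. After a failure, proceed to the next attempt if the state permits it, and stop otherwise. After a success, stop. The total number of steps is bounded, so after padding with zeros this defines a member of $\mathcal M_\beta$. Each attempt is started with probability at least $1/2$, and the successes of different attempts are disjoint events. Hence
$$\EE\,\Lambda\Big(\sum_i\eta_i\Big)\ge I\,2^{-m-1}\delta.$$
Since $I$ is arbitrary, the supremum is infinite. \hfill\qed

\end{document}
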